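# Why Offer Paid Peering? A Short Proof for the Wang–Xu–Ma Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Ma modeled an Internet access provider (IAP) that divides its capacity between paid and settlement-free peering. Their main theorem says that a profit-maximizing IAP always offers paid peering. We prove this by one explicit comparison: give the highest-value content providers (CPs) twice their share of capacity, and charge the fee that makes the marginal one indifferent. The comparison uses no derivatives and works at every user price. We assume only their conditions on the gain and capacity functions and the nondegeneracy that their unique equilibrium requires, which includes unbounded CP values. A second short argument covers bounded values when the gain function has a negative derivative. We also derive the theorem's first-order conditions wherever the derivatives in them exist, and reprove the accompanying equilibrium and welfare theorems.

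## I. Introduction

An IAP can carry a CP's traffic for free, or it can sell a less congested connection. Wang, Xu and Ma [1] studied this choice in a two-sided model where congestion is determined in equilibrium. Their main result, Theorem 2 of [1], rules out pure settlement-free peering as a profit-optimal scheme and gives first-order conditions for the optimum.

Their proof first reparametrizes the equilibrium by the ratio of the usage gains of the two peering types. It then settles the sign of the user-side margin, computes six partial derivatives of the equilibrium loads, takes a limit as the ratio tends to one, and applies the mean value theorem. This raises two questions.

- Can one simply write down a strategy that beats pure settlement-free peering?
- Which properties of the model make it work?

There are two obstacles. First, the loads depend on the IAP's strategy only implicitly. Second, opening a paid class takes capacity from the free class, so the new fees must be weighed against lost traffic.

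We avoid the first obstacle by choosing the equilibrium and reading off the strategy that produces it. For the second, we use two monotonicity properties of usage as a function of capacity. Our results are as follows.

- In a nondegenerate market (Assumption 3), the equilibrium is the unique root of one decreasing function (Theorem 1).
- In such a market, an explicit hybrid scheme beats pure settlement-free peering at every user price. The first-order conditions of [1] hold at any optimum where the loads are differentiable (Theorem 2).
- In such a market, if user surplus is finite, pure paid peering never maximizes user welfare (Theorem 3).
- The profit comparison extends to bounded CP values if the gain function has a negative derivative (Corollary 1).

Theorems 1–3 correspond to the theorems with the same numbers in [1]. The proofs, given in the Appendix, use no result from [1] or from the other references.

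## II. Network Model

This section recalls the model of [1] and rewrites its equilibrium in more convenient variables.

### A. User Population and Data Usage

The values of users and CPs have continuously differentiable distribution functions $F_u$ and $F$ on $[0,\infty)$. A CP's data demand is independent of its value and has mean $N$. At a user price $p>0$, the total demand in the absence of congestion is
$$A=A(p)=N\,\big(1-F_u(p)\big).$$
At congestion level $\phi$, a fraction $G(\phi)$ of demand is realized. Carrying a load $d$ at that level takes capacity $dH(\phi)$.

**Assumption 1.** The gain $G:[0,1]\to[0,1]$ is continuously differentiable and decreasing, with $G(0)=1$ and $G(1)=0$.

**Assumption 2.** The function $H:(0,1]\to[0,\infty)$ is continuously differentiable and decreasing, with $H(\phi)\to\infty$ as $\phi\to0$.

As in the proofs of [1], "decreasing" and "increasing" are meant strictly.

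### B. Peering Types and CPs' Choices

Paid peering has congestion $\phi_h$ and costs $q>0$ per unit of traffic. Settlement-free peering has congestion $\phi_l\ge\phi_h$. A CP of value $v$ compares $(v-q)G(\phi_h)$ with $vG(\phi_l)$. It therefore pays exactly when $v$ is at least the threshold
$$\tau=\frac{q\,G(\phi_h)}{G(\phi_h)-G(\phi_l)},$$
where $\tau=\infty$ if $\phi_h=\phi_l$. The resulting loads are
$$d_h=A\big(1-F(\tau)\big)G(\phi_h),\qquad d_l=A\,F(\tau)\,G(\phi_l),\qquad d_t=d_h+d_l .$$

### C. Capacity Allocation and Congestion Equilibrium

The IAP has capacity $c>0$ and assigns a fraction $r\in[0,1]$ of it to paid peering. A *strategy* is a triple $(p,q,r)$. It is *pure free* if $r=0$, *pure paid* if $r=1$, and *hybrid* otherwise.

**Definition 1.** Levels $0<\phi_h\le\phi_l\le1$ form an *equilibrium* if $d_hH(\phi_h)=rc$ and $d_lH(\phi_l)=(1-r)c$.

The optimization problems in [1] presuppose a unique equilibrium for every strategy. This requires a condition that is left implicit there.

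**Assumption 3.** We have $0<A(p)<\infty$ for all $p>0$, and $0<F(v)<1$ for all $v>0$.

Assumption 3 excludes no market in which that presupposition holds:

- If $A(p)$ is zero or infinite, no equilibrium exists at the price $p$.
- If $F(v)=1$, the strategy $(p,v,1)$ has no equilibrium, since no CP pays.
- If $F(v)=0$, the strategy $(p,v/2,1)$ has many equilibria, since any $\phi_l$ close to $1$ will do.

We now change variables. The product $K=GH$ is a continuous decreasing bijection from $(0,1]$ onto $[0,\infty)$. We describe a peering type by $z=K(\phi)$, its *capacity per unit of demand*, and write its gain as $g(z)=G(K^{-1}(z))$.

The function $g$ is continuous, with $g(0)=0$ and $g(z)\to1$ as $z\to\infty$. Since $g(z)/z=1/H(K^{-1}(z))$,
$$g(z)\text{ is increasing},\qquad g(z)/z\text{ is decreasing}.\tag{1}$$
In the variables $z_h=K(\phi_h)$ and $z_l=K(\phi_l)$, an equilibrium is a solution with $z_h\ge z_l\ge 0$ of
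$$A\big(1-F(\tau)\big)z_h=rc,\qquad A\,F(\tau)\,z_l=(1-r)c,\tag{2}$$
where either $\tau=\infty$ and $z_h=z_l$, or $\tau$ is finite and
$$\frac q\tau+\frac{g(z_l)}{g(z_h)}=1.\tag{3}$$

**Theorem 1.** *Under Assumptions 1–3, every strategy has exactly one equilibrium. At $r=0$, the loads are $d_h=0$ and $d_l=d_0$, where*
$$d_0=A\,g(c/A).$$

The load $d_0$ is the benchmark for both comparisons in the next section.

## III. Peering Schemes under Optimal Strategies

### A. Choosing the Equilibrium First

Given a unit cost $k>0$, the IAP's profit is
$$U=(p+q-k)d_h+(p-k)d_l=(p-k)d_t+q\,d_h .$$
Solving (2) and (3) for the equilibrium is an implicit problem. Solving them for the strategy is immediate.

**Lemma 1.** *Under Assumptions 1 and 2, fix $p$ with $0<A<\infty$ and put $z=c/A$. Take $\tau>0$ with $y=1-F(\tau)\in(0,1)$, and $z_h>z_l>0$ with $yz_h+(1-y)z_l=z$. Then the hybrid strategy with*
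$$q=\tau\Big(1-\frac{g(z_l)}{g(z_h)}\Big),\qquad r=\frac{y\,z_h}{z}$$
*has $(\tau,z_h,z_l)$ as its only equilibrium. At this equilibrium,*
$$d_h=Ay\,g(z_h),\qquad d_l=A(1-y)\,g(z_l),\qquad q\,d_h=Ay\,\tau\big(g(z_h)-g(z_l)\big).\tag{4}$$

Thus the IAP can choose which top fraction $y$ of the CPs pays, and how much extra capacity that fraction receives.

### B. Profit-optimal Strategy

Write $m_h=p+q-k$ and $m_l=p-k$ for the two margins. The elasticity of a quantity $f$ with respect to $x$ is $\epsilon^f_x=-(x/f)\,\partial f/\partial x$. For $i\in\{h,l\}$, put $E^i_x=-x\,\partial d_i/\partial x$. This equals $d_i\,\epsilon^{d_i}_x$ when $d_i>0$, and it still makes sense when $d_i=0$.

**Theorem 2.** *Under Assumptions 1–3, every pure free strategy earns strictly less than some hybrid strategy with the same user price. Hence every profit-maximizing strategy has $r\neq0$. If the loads have partial derivatives at such a strategy (one-sided in $r$ when $r=1$), then:*

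1) *the revenue from users satisfies*
$$p\,d_t=m_hE^h_p+m_lE^l_p;\tag{5}$$

2) *the two margins satisfy*
$$m_h\big(p\,d_tE^h_q-q\,d_hE^h_p\big)=m_l\big(q\,d_hE^l_p-p\,d_tE^l_q\big),\tag{6}$$
$$m_hE^h_r+m_lE^l_r\ \begin{cases}=0&\text{if }0<r<1,\\ \le0&\text{if }r=1.\end{cases}\tag{7}$$

The statement in [1] is phrased in elasticities, so it presupposes the same derivatives. Equation (5) is its first condition. For $0<r<1$ and nonzero denominators, (6) and (7) give its second condition,
$$\frac{(p+q-k)d_h}{(p-k)d_l}=\frac{-p\,d_t\,\epsilon^{d_l}_q+q\,d_h\,\epsilon^{d_l}_p}{p\,d_t\,\epsilon^{d_h}_q-q\,d_h\,\epsilon^{d_h}_p}=-\frac{\epsilon^{d_l}_r}{\epsilon^{d_h}_r}.$$
At $r=1$ the load $d_l$ vanishes, so the ratio inequality of [1] has to be read with its denominators cleared. That is (7).

The proof of Theorem 2 doubles the capacity per unit of demand of the top fraction $y$ of the CPs. By (1), this moves the total load by at most $y\,d_0$. The fees collected are at least a fixed positive multiple of $y\,\tau$, so they dominate once the threshold $\tau$ is high enough.

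For example, let $G(\phi)=1-\phi$ and $H(\phi)=1/\phi$, so that $g(z)=z/(1+z)$. Then any threshold with $F(\tau)>1/2$ and $\tau>|p-k|(1+2c/A)$ works.

### C. Welfare-optimal Strategy

User welfare is $W=s(p)\,d_t$, where
$$s(p)=\frac{1}{1-F_u(p)}\int_p^\infty(u-p)\,dF_u(u)>0$$
is the average surplus of an active user per unit of traffic.

**Theorem 3.** *Under Assumptions 1–3, suppose that $s$ is finite. Every pure paid strategy gives strictly less welfare than a pure free strategy with the same user price. Hence every welfare-maximizing strategy has $r\ne1$. If $d_t$ has partial derivatives at such a strategy (one-sided in $r$ when $r=0$), then*
$$\epsilon^{d_t}_p=-\epsilon^s_p,\qquad \epsilon^{d_t}_q=0,\qquad \frac{\partial d_t}{\partial r}\ \begin{cases}=0&\text{if }0<r<1,\\ \le0&\text{if }r=0.\end{cases}$$

The last condition implies the one that [1] states for $\epsilon^{d_t}_r$.

**Summary of Implications.** In a nondegenerate market, both conclusions come from (1). More capacity raises usage, so high-value CPs will pay for it. Usage rises less than proportionally, so reserving all capacity for paying CPs lowers total traffic.

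## IV. Sensitivity to Bounded Values

The numerical examples of [1] use values in $[0,1]$ and therefore violate Assumption 3. Their gain functions $G(\phi)=1-\phi^{1/\beta}$ have a negative derivative on $(0,1)$, which gives another route to the same conclusion.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $G'<0$ on $(0,1)$. Let $F$ be any continuous distribution function on $[0,\infty)$ with $F(0)<1$. At every user price with $0<A(p)<\infty$, some hybrid strategy has a unique equilibrium and earns strictly more than pure free peering.*

Here we fix the threshold and shift a small amount of capacity to the CPs above it. The two changes in load cancel to first order, while the fee revenue is positive to first order. The proof in [1] also needs $G'\ne0$, since it divides by $G'$.

## V. Related Work

The model and the conclusions about optimal schemes are due to Wang, Xu and Ma [1], whose proof is the only earlier one we know. They also explain informally that the extra profit comes from high-value CPs. Their uniqueness argument rests on the same monotonicity as our proof of Theorem 1, and our first-order conditions are derived as theirs are. What we add is the explicit comparison that replaces their analysis of the equilibrium's derivatives.

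Selling congestible classes at different prices is Odlyzko's Paris Metro Pricing [2]. Chander and Leruth [3] showed, in a one-sided model, that a monopolist with heterogeneous customers gains by differentiating a congested product. Chau, Wang and Chiu [4] gave conditions for the viability of such pricing by first partitioning a service at a common price and then separating the prices. Our proof of Corollary 1 adapts this two-step idea.

The devices behind Lemma 1 also have precedents. Chau *et al.* [4] describe equilibria by cut-off types, and Zou *et al.* [5] recover prices from the qualities assigned to customers. Ma and Misra [6] use per-capita capacity in a model with an ordinary and a premium class.

## VI. Conclusions

In the model of [1], under the nondegeneracy that its unique equilibrium requires, one explicit strategy shows that a profit-maximizing IAP offers paid peering. The comparison needs only the two monotonicity properties in (1), and the second of them also gives the welfare theorem. For bounded values and $G'<0$, a single derivative suffices. We have not revisited the further corollaries or the simulations of [1].

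## Appendix

**Proof of Theorem 1.** Let $r=0$. The second equation in (2) gives $z_h\ge z_l>0$, and the first then gives $F(\tau)=1$. Hence $z_l=c/A$, $d_h=0$ and $d_l=d_0$. Under Assumption 3, $F(\tau)=1$ means $\tau=\infty$, so $z_h=z_l=c/A$ is the unique equilibrium.

Let $r>0$. Then (2) forces $F(\tau)<1$, so $\tau$ is finite, and (2) determines
$$z_h=\frac{rc}{A(1-F(\tau))},\qquad z_l=\frac{(1-r)c}{A\,F(\tau)} .$$
As $\tau$ grows, $z_h$ does not fall and $z_l$ does not rise. The left side of (3) is therefore continuous and decreasing in $\tau$. It is at least $1$ at $\tau=q$, and it tends to $g((1-r)c/A)<1$ as $\tau\to\infty$. So (3) has exactly one root. At this root $g(z_l)<g(z_h)$, so $z_l<z_h$ as required. ∎

**Proof of Lemma 1.** Substitution verifies (2), (3) and (4), and shows that $q>0$ and $0<r<1$. For such $r$, (2) confines the threshold to the interval where $0<F<1$. On that interval the left side of (3) is decreasing, as above, so there is no other equilibrium. ∎

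**Proof of Theorem 2.** Fix $p$ and put $z=c/A$. Pure free peering earns $U_0=(p-k)d_0$, where $d_0=Ag(z)$. Choose $\tau$ so large that $y=1-F(\tau)<1/2$ and
$$\tau\big(g(2z)-g(z)\big)>|p-k|\,g(z).\tag{8}$$
By Assumption 3, $y>0$. Apply Lemma 1 with
$$z_h=2z,\qquad z_l=\frac{1-2y}{1-y}\,z<z .$$
By (1), we have $g(z)\le g(z_h)\le2g(z)$ and $(z_l/z)\,g(z)\le g(z_l)\le g(z)$. By (4), these bounds read
$$y\,d_0\le d_h\le2y\,d_0,\qquad(1-2y)\,d_0\le d_l\le(1-y)\,d_0 .$$
Adding them gives $|d_t-d_0|\le y\,d_0$. On the other hand, (4) and (8) give
$$q\,d_h\ge Ay\,\tau\big(g(2z)-g(z)\big)>|p-k|\,y\,d_0 .$$
Therefore $U-U_0=q\,d_h+(p-k)(d_t-d_0)>0$.

For the remaining conditions, differentiate $U=m_hd_h+m_ld_l$:
$$\begin{aligned}
p\,\partial_pU&=p\,d_t-m_hE^h_p-m_lE^l_p,\\
q\,\partial_qU&=q\,d_h-m_hE^h_q-m_lE^l_q,\\
r\,\partial_rU&=-m_hE^h_r-m_lE^l_r .
\end{aligned}$$
At a maximum the first two lines vanish. The first gives (5). Subtracting $p\,d_t$ times the second from $q\,d_h$ times the first gives (6). The third line is zero if $0<r<1$ and nonnegative if $r=1$, which is (7). ∎

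**Proof of Theorem 3.** Let $r=1$, and put $z=c/A$ and $y=1-F(\tau)\in(0,1)$. By (2), $z_l=0$ and $z_h=z/y>z$. By the second property in (1),
$$d_t=Ay\,g(z/y)<A\,g(z)=d_0 .$$
Multiplying by $s(p)$ proves the comparison.

At a maximum of $W=s(p)\,d_t$, the derivatives in $p$ and $q$ vanish. The derivative in $r$ is zero if $0<r<1$ and nonpositive if $r=0$. Since $s>0$ and $d_t>0$, these are the stated conditions. ∎

**Proof of Corollary 1.** The computation of the loads at $r=0$ did not use the condition $0<F<1$, so pure free peering still earns $(p-k)Ag(z)$, where $z=c/A$. On $(0,1)$ we have $K'=G'H+GH'<0$. Hence $g$ is differentiable at $z$, with $g'(z)=(G'/K')(K^{-1}(z))>0$.

Choose $\tau>0$ with $y=1-F(\tau)\in(0,1)$. For small $t>0$, apply Lemma 1 with $z_h=z+(1-y)t$ and $z_l=z-yt$. By (4), the profit is
$$A(p-k)\big[y\,g(z_h)+(1-y)\,g(z_l)\big]+Ay\,\tau\big[g(z_h)-g(z_l)\big].$$
At $t=0$ this expression equals the pure free profit, and its derivative in $t$ is $Ay\,\tau\,g'(z)>0$. So it exceeds the pure free profit for small $t>0$. ∎
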